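\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{{\cal F}_1}
\newcommand{\ep}{\epsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\Ai}{{\rm Ai}}
\newcommand{\adj}{{\rm adj}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{Extremes of $N$ vicious walkers to all orders: finite size corrections and a linear equation for the limiting joint density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint probability density function (jpdf) of the maximal height of $N$ non-intersecting Brownian excursions and of the time at which it is reached. Its large $N$ limit $P(s,w)$, obtained by Schehr, describes the maximum of the Airy$_2$ process minus a parabola and its position. We prove that, when $N$ is replaced by $N+1/4$ in the scaling, the jpdf has a complete asymptotic expansion in powers of $(4N+1)^{-2/3}$. The expansion holds locally uniformly and in $L^1$ with any polynomial weight. Every term is obtained by applying differential operators with rational polynomial coefficients to $P$ and to $Q(s,w)=\int_w^\infty w'P(s,w')\,dw'$. We compute the first correction. It gives the exact rate $N^{-2/3}$ in total variation, which no other affine scaling improves. We also show that $P$ and $Q$ satisfy a closed linear system of partial differential equations with polynomial coefficients. As an application, the conditional law of $w/\sqrt{2|s|}$ given $s$ converges weakly, as $s\to-\infty$, to the law with density $\frac{8}{3\pi}(1-x^2)^{3/2}$ on $[-1,1]$.
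\end{abstract}

\section{Introduction}

The optimal path of a directed polymer with one free end, in a random medium in $1+1$ dimensions, has a random energy and a random endpoint. For geometric last passage percolation, these two quantities converge after rescaling to the maximum ${\cal M}$ of ${\cal A}_2(t)-t^2$ and to its position ${\cal T}$, where ${\cal A}_2$ is the Airy$_2$ process \cite{Joh,CH}. The same limit is expected throughout the Kardar-Parisi-Zhang class. We write $(S,W)=(2^{2/3}{\cal M},2^{4/3}{\cal T})$, so that $S$ has the GOE Tracy-Widom distribution $\F$.

A model in which this pair can be studied at finite size consists of $N$ non-intersecting Brownian excursions $0<x_1(\tau)<\dots<x_N(\tau)$, $0<\tau<1$, which start and end at the origin. Let $M$ be the maximum of $x_N$, let $\tau_M$ be the time at which it is attained, and let $P_N$ be their jpdf. Starting from an exact formula of Rambeau and Schehr \cite{RS}, Schehr \cite{Sch} found that
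\begin{equation}\label{schehr}
\lim_{N\to\infty}2^{-\frac92}N^{-\frac12}P_N\Big(\sqrt{2N}+2^{-\frac{11}6}sN^{-\frac16},\ \tfrac12+2^{-\frac83}wN^{-\frac13}\Big)=P(s,w),
\end{equation}
where
\begin{equation}\label{painleve}
P(s,w)=\frac4{\pi^2}\F(s)\int_s^\infty h(x,w)h(x,-w)\,dx,\qquad h(s,w)=\int_0^\infty\zeta\,\Phi_2(\zeta,s)e^{-w\zeta^2}d\zeta .
\end{equation}
Here $\Phi_2$ is a component of the psi-function of the Hastings-McLeod solution of Painlev\'e II, and $h$ is continued analytically to $w\le0$.

The derivation in \cite{Sch} rests on an ansatz. Baik, Liechty and Schehr \cite{BLS} proved that (\ref{painleve}) is the jpdf of $(S,W)$, by identifying it with the formula of Moreno Flores, Quastel and Remenik \cite{MQR}. Bothner and Liechty \cite{BL} used it to find the full expansion of the tail of $W$. On the finite $N$ side, the GOE limit of $M$ found in \cite{FMS} was proved by Liechty \cite{Lie}. Nguyen and Remenik \cite{NR} gave a Fredholm determinant formula for $P_N$ and deduced from it the joint convergence in distribution, without a rate.

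In this paper we extend (\ref{schehr}) to all orders and express all the corrections through the limit itself. We set
\begin{equation}\label{scaling}
\ep=(4N+1)^{-1/3},\qquad \nu=2N+\tfrac12=\tfrac12\ep^{-3},\qquad M=\sqrt\nu\,\Big(1+\frac{\ep^2S_N}2\Big),\qquad \tau_M=\frac12+\frac{\ep W_N}4 .
\end{equation}
This is the scaling of (\ref{schehr}) with $N+1/4$ in place of $N$. Let $p_N(s,w)$ be the jpdf of $(S_N,W_N)$, and let
\[
Q(s,w)=\int_w^\infty w'P(s,w')\,dw' .
\]
We denote by ${\cal D}$ the algebra of differential operators in $s$ and $w$ with coefficients in ${\mathbb Q}[s,w]$.

\begin{theorem}\label{main}
There are functions $E_k\in{\cal D}P+{\cal D}Q$, $k\ge1$, such that for all integers $K,\gamma\ge0$, as $N\to\infty$,
\begin{equation}\label{expansion}
\iint_{{\mathbb R}^2}(1+|s|+|w|)^\gamma\,\Big|p_N-P-\sum_{k=1}^K\ep^{2k}E_k\Big|\,ds\,dw=O(\ep^{2K+2}).
\end{equation}
The difference inside the absolute value is also $O(\ep^{2K+2})$ uniformly on compact sets. The first correction is
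\begin{equation}\label{E1}
E_1=\partial_s\Big(\frac{s^2}{20}P-\frac9{10}\partial_sP\Big)+\partial_w\Big(\frac{w^3+3sw}{10}P-\frac w8Q\Big).
\end{equation}
\end{theorem}

The proof gives a finite algorithm for each $E_k$. All joint moments of $S_N$ and $W_N$ inherit the expansion, and (\ref{E1}) determines the speed of convergence.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] The total variation distance between $(S_N,W_N)$ and $(S,W)$ is $\frac12\|E_1\|_{L^1}\ep^2+O(\ep^4)$, and $E_1\ne0$.
\item[(ii)] No affine scaling gives a better order. For any $\alpha_N\in{\mathbb R}$ and $\beta_N>0$,
\[
\liminf_{N\to\infty}N^{2/3}\sup_s|\Pr(M\le\alpha_N+\beta_Ns)-\F(s)|>0 .
\]
\item[(iii)] The limit (\ref{schehr}) holds locally uniformly. In the scaling of (\ref{schehr}), the total variation distance is of exact order $N^{-1/3}$.
\item[(iv)] ${\rm Var}\,\tau_M=\frac{\ep^2}{16}\E[W^2]+\frac{\ep^4}{192}\E[W^4]+O(\ep^6)$.
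\end{enumerate}
\end{corollary}

The identities which reduce the corrections to $P$ and $Q$ also constrain $P$. They yield an equation in which no Painlev\'e transcendent appears. Subscripts $s,w$ denote derivatives.

\begin{theorem}\label{pde}
On ${\mathbb R}^2$ one has
\begin{equation}\label{PDE}
32P_{sw}-16P_{www}+w^2(w^2+4s)P_w-2w(w^2+2s)P+5wQ=0,\qquad Q_w=-wP .
\end{equation}
In particular
\begin{equation}\label{moment}
\int_{\mathbb R}(w^4+3sw^2)P(s,w)\,dw=-6\F''(s).
\end{equation}
\end{theorem}

The behavior of $P$ for $s\to+\infty$ is described in \cite{Sch}. Equation (\ref{PDE}) gives access to the opposite tail, where the position of the maximum spreads over a growing interval. (For point to point polymers, delocalization in the lower tail was proved in \cite{BGS}.)

\begin{theorem}\label{lower}
As $s\to-\infty$, the law of $W/\sqrt{2|s|}$ conditioned on $S=s$ converges weakly to the law with density $\frac8{3\pi}(1-x^2)^{3/2}$ on $[-1,1]$.
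\end{theorem}

Our approach is to write $p_N$, up to an exponentially small error, as a series of contour integrals in which two variables $a,b$ carry the dependence on $w$. Each correction is then the limiting series with a polynomial inserted, and integrations by parts remove these polynomials.

Several ingredients have precedents. A shift of the size parameter is known to improve edge convergence from $N^{-1/3}$ to $N^{-2/3}$ in other models \cite{EK,FF}. Corrections which are polynomial combinations of derivatives of the limit law were found by Bornemann \cite{Bor} for largest eigenvalues. Our integrations by parts are loop equations, or Virasoro constraints, a standard tool for random matrices \cite{ASM,BH}. Equation (\ref{Zeq}) below, added to its mirror image, is up to a change of variables the two-parameter case of an equation found by Liechty, Nguyen and Remenik for the Airy process with wanderers \cite[Sect.~2.5]{LNR}. That equation is a variant of the one of Bloemendal and Vir\'ag \cite{BV}.

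Section 2 contains the contour integral formula, and section 3 its expansion in the double scaling regime. In section 4 we derive the recursion relations and prove Theorems \ref{main} and \ref{pde} and Corollary \ref{cor}. Theorem \ref{lower} is proved in section 5, and section 6 concludes. Two auxiliary estimates are proved in Appendix A.

Throughout, $x_\pm=\max(\pm x,0)$, and $c,C$ are positive constants which may change from line to line. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. We use the window
\[
B_N=\{(s,w):\ -L\le s\le L^3,\ |w|\le L\},\qquad L=\sqrt{\log N}.
\]

\section{The joint probability density function in terms of contour integrals}

\subsection{A determinantal formula}

Fix $m>0$ and consider Brownian motion killed on leaving $(0,m)$. Its transition density, and the density of its exit time through $m$, are
\[
G_t(x,y)=\sum_{j\in\mathbb Z}\frac{e^{-(x-y+2jm)^2/2t}-e^{-(x+y+2jm)^2/2t}}{\sqrt{2\pi t}},\qquad f_t(x)=\sum_{j=1,3,5,\dots}\big(\ell_t(jm-x)-\ell_t(jm+x)\big),
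\]
with $\ell_t(z)=(2\pi t^3)^{-1/2}ze^{-z^2/2t}$. They are odd entire functions of $x$ and of $y$. For $i,l\in{\cal I}=\{1,3,\dots,2N-1\}$ we define the normalized Taylor coefficients
\[
H_{il}=\sqrt{i!\,l!}\;[x^iy^l]\,\sqrt{\pi/2}\,e^{(x^2+y^2)/2}G_1(x,y),\qquad v_i(\tau)=\sqrt{i!}\;[x^i]\,e^{x^2/2}f_\tau(x).
\]
Separating the images gives $H=I-\sum_{j\ge1}A^{(j)}$ and $v=v^{(1)}+v^{(3)}+\cdots$, where
\begin{equation}\label{images}
A^{(j)}_{il}=2\sqrt{i!\,l!}\;[x^iy^l]\,e^{-2j^2m^2+2jm(x+y)-xy},\qquad v^{(j)}_i(\tau)=2\sqrt{i!}\;[x^i]\,e^{x^2/2}\ell_\tau(jm-x).
\end{equation}
Formulas of the following type are due to \cite{RS,NR}. We include a short derivation in our normalization. We write $\adj$ for the adjugate matrix.

\begin{lemma}\label{finite}
One has $F_N(m):=\Pr(M\le m)=\det H$ and
\begin{equation}\label{PN}
P_N(m,\tau)=\sqrt{2\pi}\;v(\tau)^T\adj(H)\,v(1-\tau).
\end{equation}
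\end{lemma}

\begin{proof}
Consider first positive non-intersecting bridges from $x_1<\dots<x_N$ to $y_1<\dots<y_N$. Exchanging two paths after their first meeting changes neither their positivity nor the upper envelope. The argument of Karlin and McGregor \cite{KM} therefore applies with $(M,\tau_M)$ restricted to any Borel set. For one Brownian path killed at $0$, the maximum, its time and the endpoint have joint density $2f_\tau(x)f_{1-\tau}(y)$ \cite{CFS}. Among $N$ independent paths, one attains the maximum and the others stay below it. Hence the jpdf for the bridges is
\[
\frac{\partial_\lambda\det\big[G_1(x_j,y_k)+2\lambda f_\tau(x_j)f_{1-\tau}(y_k)\big]\big|_{\lambda=0}}{\det\big[\sqrt{2/\pi}\,e^{-(x_j^2+y_k^2)/2}\sinh(x_jy_k)\big]} .
\]
Multiply the entries of both determinants by $\sqrt{\pi/2}\,e^{(x_j^2+y_k^2)/2}$ and let all $x_j,y_k$ tend to $0$. The ratio tends, locally uniformly in $(m,\tau)$, to the ratio of the determinants of Taylor coefficients indexed by ${\cal I}$. Since $\sqrt{i!\,l!}\,[x^iy^l]\sinh(xy)=\delta_{il}$, this limit is the right side of (\ref{PN}).

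The excursions are the weak limit of these bridges \cite{TW07,KIK}. Their maximum is attained only once, by local absolute continuity with respect to Brownian motion. So $(M,\tau_M)$ converges in law, and (\ref{PN}) follows. The formula for $F_N$ is obtained in the same way from the numerator $\det[G_1(x_j,y_k)]$.
\end{proof}

From now on
\[
m=\sqrt\nu\,\Big(1+\frac{\ep^2s}2\Big),\qquad\tau=\frac12+\frac{\ep w}4,\qquad\kappa=\frac\tau{1-\tau}=\frac{1+\ep w/2}{1-\ep w/2},
\]
so that $p_N(s,w)=\frac18\sqrt\nu\,\ep^3P_N(m,\tau)$. This function is even in $w$, because $H$ is symmetric. Let $\tilde p_N$ be the same expression with $H$ and $v$ replaced by $I-A^{(1)}$ and $v^{(1)}$. Lemma \ref{higher} in the appendix shows that $p_N-\tilde p_N=O(e^{-N/2})$ on $B_N$.

\subsection{Contour integrals}

Cauchy's formula in (\ref{images}), with $x=m(1-u)$ or $x=m(1-b)$, gives the first two of the following identities, in which $c_i=\sqrt{i!}\,m^{-i}$:
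\begin{align*}
A^{(1)}_{il}&=\frac{2c_i}{c_l}\oint\frac{du}{2\pi\ii}\,e^{-2m^2u}\frac{(1+u)^l}{(1-u)^{i+1}},\\
v^{(1)}_i(1-\tau)&=\frac{2c_i\,m\,e^{m^2/2}}{\sqrt{2\pi}(1-\tau)^{3/2}}\oint\frac{db}{2\pi\ii}\,\frac{b\,e^{-m^2b-\kappa m^2b^2/2}}{(1-b)^{i+1}},\\
v^{(1)}_l(\tau)&=\frac{2m^2e^{-m^2/2}}{c_l(1-\tau)^{3/2}}\int\frac{da}{2\pi\ii}\,a(1+a)^le^{-m^2a+\kappa m^2a^2/2}.
\end{align*}
Here $u$ and $b$ run clockwise over circles with center $1$ and radius less than $1$, and $a$ runs upwards over a vertical line in the right half-plane. The third identity comes from the coefficient of $y^l$ in the Gaussian integral
\[
e^{y^2/2}\ell_\tau(m-y)=\frac{m^2e^{-m^2/2}}{(1-\tau)^{3/2}}\int\frac{da}{2\pi\ii}\,a\,e^{m(1+a)y-m^2a+\kappa m^2a^2/2}.
\]

We insert these formulas into $\partial_\lambda\det\big(I-A^{(1)}+\lambda v^{(1)}(1-\tau)v^{(1)}(\tau)^T\big)$. The factors $c_i$ form a conjugation and can be dropped. The Fredholm expansion and the Cauchy-Binet formula then give a sum over $n\ge0$ of integrals over $a,b,u_1,\dots,u_n$. With
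\[
(x_0,\dots,x_n)=(a,u_1,\dots,u_n),\qquad(y_0,\dots,y_n)=(b,u_1,\dots,u_n),
\]
the $n$th integrand contains the determinant with entries $2\sum_{i\in\cal I}(1+x_j)^i(1-y_k)^{-i-1}$, $0\le j,k\le n$.

We may add finitely many negative odd indices to ${\cal I}$. Indeed the integrals over $u$ and $b$ vanish for $i<0$, so the enlarged matrix is block triangular with the same determinant. When all negative odd indices are included, the entries become
\[
\frac{(1+x)^{2N+1}}{(1-y)^{2N}}\;2\sum_{k\ge0}\frac{(1-y)^{2k}}{(1+x)^{2k+2}}=\frac{(1+x)^{2N+1}}{(1-y)^{2N}}\;\frac2{(x+y)(2+x-y)} .
\]
This passage to the limit is dominated, by Gram's inequality $|\det\langle X_j,Y_k\rangle|\le\prod\|X_j\|\|Y_j\|$ in $\ell^2$.

Finally we replace each integration variable $z$ by $\ep z$. Since $2\nu^2\ep^6=\frac12$, we obtain
\begin{equation}\label{series}
\tilde p_N(s,w)=\frac12\Big(\frac{1+\ep^2s/2}{1-\ep w/2}\Big)^3\sum_{n\ge0}\frac{(-1)^n}{n!}\int ab\prod_{j=0}^ng_+(x_j)g_-(y_j)\;\Delta_\ep\;d{\bf z},
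\end{equation}
where $d{\bf z}=(2\pi\ii)^{-n-2}da\,db\,du_1\cdots du_n$ and
\begin{gather*}
g_+(x)=(1+\ep x)^{2N+1}e^{-m^2\ep x+\kappa m^2\ep^2x^2/2},\qquad g_-(y)=(1-\ep y)^{-2N}e^{-m^2\ep y-\kappa m^2\ep^2y^2/2},\\
\Delta_\ep=\det_{0\le j,k\le n}\frac1{(x_j+y_k)(1+\ep(x_j-y_k)/2)} .
\end{gather*}
If all the rescaled contours lie in ${\rm Re}\,z\ge\delta$, then $\sum_k|1-\ep y|^{4k}\le(\ep\delta)^{-1}$ and $\sum_k|1+\ep x|^{-4k-4}\le(4\ep\delta)^{-1}$. Gram's inequality gives
\begin{equation}\label{gram}
|\Delta_\ep|\le\delta^{-n-1}.
\end{equation}
The same bound holds for $\Delta_0$, by writing $1/(x+y)=\int_0^\infty e^{-tx}e^{-ty}dt$.

\section{Double scaling regime}

\subsection{The limiting integrals}

We introduce the power sums
\[
\mu_k=\sum_{j=0}^n\big(x_j^k-(-y_j)^k\big)=\begin{cases}a^k+b^k+2\sum_iu_i^k,&k\text{ odd},\\ a^k-b^k,&k\text{ even},\end{cases}
\]
and the ring ${\cal R}={\mathbb Q}[a^2,b^2,\mu_1,\mu_3,\mu_5,\dots]$, which contains all of them. For $f\in\cal R$ we define
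\begin{equation}\label{bracket}
[f](s,w)=\frac12\sum_{n\ge0}\frac{(-1)^n}{n!}\int f\;ab\;e^{\mu_3/6+w\mu_2/4-s\mu_1/2}\,\Delta_0\;d{\bf z}.
\end{equation}
The contours are upward vertical lines with ${\rm Re}\,u_i>0$, ${\rm Re}\,a>w_-/2$ and ${\rm Re}\,b>w_+/2$. The integrand is analytic in this region and has Gaussian decay on the lines, so their choice does not matter. We extend the bracket linearly to coefficients in ${\mathbb Q}[s,w]$.

\begin{lemma}\label{limit}
For $f\in\cal R$ the series (\ref{bracket}) converges absolutely and defines a smooth function, with
\begin{gather}
|[f]|\le C_f\exp\big(C_fs_-^{3/2}-s_+-|w|^3/24\big),\label{crude}\\
[\mu_1f]=-2\partial_s[f],\qquad[\mu_2f]=4\partial_w[f].\label{rules}
\end{gather}
Moreover $[1]=P$, and every element of ${\cal D}P+{\cal D}Q$ is $O\big(e^{-c(s_-^3+s_++|w|^3)}\big)$ for some $c>0$.
\end{lemma}

\begin{proof}
For $0<\delta\le1$, let the lines cross the real axis at
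\begin{equation}\label{cross}
u^0=\delta,\qquad a^0=\delta+w_-,\qquad b^0=\delta+w_+ ,
\end{equation}
and put $d_z=|z-z^0|$ for each of the $n+2$ variables $z$. The real part of the exponent in (\ref{bracket}) equals
\begin{equation}\label{realpart}
-\frac{|w|^3}{12}+\frac{|w|(\delta^2-s)}2+(n+1)\Big(\frac{\delta^3}3-s\delta\Big)-\frac{2\delta+|w|}4(d_a^2+d_b^2)-\delta\sum_id_{u_i}^2 .
\end{equation}
Take $\delta=1/(1+s_-)$, so that $-s\delta\le1$. Since $\sum|z|\le|w|+2(n+2)+\sum d_z^2$, we have
\[
|abf|\le C_f\big((1+|w|)/\delta\big)^{C_f}\,2^n\,e^{\delta\sum d_z^2/4}.
\]
By (\ref{gram}), each $u_i$ contributes a factor at most $C\delta^{-3/2}$, so the sum over $n$ contributes $\exp(C\delta^{-3/2})$. Together with $s_-|w|/2\le|w|^3/48+Cs_-^{3/2}$, this proves (\ref{crude}). With locally fixed contours, the same estimates allow differentiation under the integrals, which gives (\ref{rules}).

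Let ${\cal B}_s$ be the operator with kernel $\Ai(x+y+s)$ on $L^2(0,\infty)$, and let
\[
\psi_w(x)=\int\frac{da}{2\pi\ii}\,a\,e^{a^3/6+wa^2/4-(s/2+x)a}=-2^{2/3}e^{2t^3/3+t\xi}\big(t\Ai(t^2+\xi)+\Ai'(t^2+\xi)\big),
\]
where $t=2^{-4/3}w$ and $\xi=2^{-2/3}s+2^{1/3}x$. In this notation the formula of \cite{MQR}, which equals (\ref{painleve}) by \cite[Theorem 1.1]{BLS}, reads
\[
P(s,w)=\tfrac12\det(I-{\cal B}_s)\,\langle\psi_w,(I-{\cal B}_s)^{-1}\psi_{-w}\rangle=\tfrac12\partial_\lambda\det(I-{\cal B}_s+\lambda\,\psi_{-w}\otimes\psi_w).
\]
Insert $\Ai(x+y+s)=\int\frac{du}{2\pi\ii}e^{u^3/3-(s+x+y)u}$ in the Fredholm expansion and integrate over the half-line. The result is the series $[1]$.

By (\ref{rules}), every derivative of $P$ satisfies a bound (\ref{crude}). It remains to improve this for $s\to-\infty$. On the unit square centered at $(s,w)$, $s<0$, the $L^1$ norm of $P$ is at most $\F(s+1)\le Ce^{-c|s|^3}$. The Gagliardo-Nirenberg inequality on this square,
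\[
\|\partial^\alpha P\|_{L^\infty}\le C\|P\|_{L^1}^{1/2}\|P\|_{C^{2|\alpha|+4}}^{1/2},
\]
gives the stated decay for all derivatives of $P$. As $P$ is even in $w$, we have $Q=\int_{|w|}^\infty w'P\,dw'$. Hence $Q$ and its derivatives have the same decay.
\end{proof}

\subsection{Expansion of the jpdf}

Let $\Omega$ be the ratio of the $n$th integrand of (\ref{series}) to that of $[1]$, prefactors included. Give charge $e_\alpha=+1$ to the points $z_\alpha=x_j$ and charge $e_\alpha=-1$ to the points $z_\alpha=-y_j$, so that $\mu_k=\sum_\alpha e_\alpha z_\alpha^k$. Now $\Delta_\ep$ is a Cauchy determinant in the variables $x_j+\ep x_j^2/2$ and $y_k-\ep y_k^2/2$. Its product formula gives, when all $|\ep z_\alpha|<1$,
\[
\frac{\Delta_\ep}{\Delta_0}\prod_j\sqrt{(1+\ep x_j)(1-\ep y_j)}=\exp\Big(\frac12\sum_{\alpha,\beta}e_\alpha e_\beta\log\Big(1+\ep\,\frac{z_\alpha+z_\beta}2\Big)\Big).
\]
The powers that remain in $\prod g_+g_-$ combine into $\exp\big(\nu\sum_\alpha e_\alpha\log(1+\ep z_\alpha)\big)$. This is the reason for the choice $\nu=2N+\frac12$. Therefore
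\begin{align}
\log\Omega={}&3\log\frac{1+\ep^2s/2}{1-\ep w/2}-\frac{\ep^2s^2}8\mu_1+\frac{\kappa(1+\ep^2s/2)^2-1-\ep w}{4\ep}\,\mu_2\nonumber\\
&+\sum_{k\ge4}\frac{(-\ep)^{k-3}}{2k}\mu_k-\sum_{k\ge2}\frac{(-\ep/2)^k}{2k}\sum_{j=1}^{k-1}\binom kj\mu_j\mu_{k-j}.\label{Omega}
\end{align}
Thus $\Omega=\sum_k\ep^k\Omega_k$, where $\Omega_0=1$ and the $\Omega_k\in{\cal R}[s,w]$ do not depend on $n$.

\begin{proposition}\label{box}
There is a constant $C_0$ such that for every $K$, uniformly on $B_N$,
\[
p_N=\sum_{k=0}^K\ep^k[\Omega_k]+O(N^{C_0}\ep^K).
\]
Furthermore $[\Omega_k]=0$ for odd $k$.
\end{proposition}

\begin{proof}
By Lemma \ref{higher} we may replace $p_N$ by $\tilde p_N$. In (\ref{series}), let the line and the circles pass through the points (\ref{cross}) with $\delta=1/L$.

\emph{Bounds on the contours.} On a circle, ${\rm Re}(z-z^0)=\xi_z:=\ep d_z^2/(2(1-\ep z^0))$. Consequently $|1+\ep u|^2=(1+\ep\delta)^2+4\ep\xi_u$ and ${\rm Re}(b^2-(b^0)^2)\ge2b^0\xi_b-d_b^2$. Using $\log(1+t)\le t$, we find, uniformly on $B_N$,
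\begin{align*}
\log\Big|\frac{g_+(a)}{g_+(a^0)}\Big|&\le\frac{\ep^2d_a^2}2\Big(\frac{2N+1}{(1+\ep a^0)^2}-\kappa m^2\Big)=-(1+o(1))\frac{2\delta+|w|}4d_a^2,\\
\log\Big|\frac{g_-(b)}{g_-(b^0)}\Big|&\le-\frac{m^2\ep^2d_b^2}2\Big(\frac{1+\kappa\ep b^0}{1-\ep b^0}-\kappa\Big)=-(1+o(1))\frac{2\delta+|w|}4d_b^2,\\
\log\Big|\frac{g_+(u)g_-(u)}{g_+(\delta)g_-(\delta)}\Big|&\le\ep\xi_u\Big(\frac{4N+2}{(1+\ep\delta)^2}-2m^2\Big)=-(1+o(1))\,\delta d_u^2 .
\end{align*}
At the crossing points, $\log g_\pm(z)=z^3/6\pm wz^2/4-sz/2+o(1)$. We combine this with (\ref{realpart}), (\ref{gram}) and $s_-|w|\le\log N$. The $n$th integrand is then bounded by
\begin{equation}\label{dom}
N^C(CL)^n\exp\Big(-\frac1{4L}\sum_zd_z^2\Big).
\end{equation}
So the sum of the absolute integrals is at most $N^C\sum_n(CL^{3/2})^n/n!\le N^{C_0}$.

\emph{Truncation.} Let $T=L^3$, and call \emph{core} the part of the series where $n\le T$ and all $d_z\le T$. By (\ref{dom}), the rest is at most $N^C(2^{-T}+e^{-T^2/8L})$, which is negligible.

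In $[\Omega_k]$, deform the lines of $b$ and $u_i$ into the arcs $d_z\le T$ of the circles, continued by vertical half-lines. This moves the contours to the right by $O(\ep T^2)$. A bound (\ref{dom}) therefore still holds, the polynomial $\Omega_k$ being absorbed as in Lemma \ref{limit}. Hence $[\Omega_k]$ also equals its part over the same core, up to a negligible error.

\emph{Taylor expansion.} On the core, $|\mu_k|\le(2T+2)(2T)^k$ and $|s|,|w|\le T$. The right side of (\ref{Omega}) is then analytic and bounded as a function of a complex variable $\ep$ in the disc $|\ep|\le T^{-6}$. By Cauchy's estimates,
\[
\Omega-\sum_{k\le K}\ep^k\Omega_k=O\big((\ep T^6)^{K+1}\big)=O(\ep^K).
\]
Integrating over the core costs a factor $N^{C_0}$, with $C_0$ independent of $K$. This proves the expansion.

\emph{Parity.} The exchange $a\leftrightarrow b$ sends $\mu_k$ to $(-1)^{k-1}\mu_k$. Combined with $(\ep,w)\to(-\ep,-w)$, it leaves both (\ref{Omega}) and the integrand of $[1]$ unchanged. So $[\Omega_k](s,-w)=(-1)^k[\Omega_k](s,w)$. On the other hand $p_N$ is even in $w$, and so is each coefficient of its asymptotic expansion. The odd coefficients therefore vanish.
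\end{proof}

\section{Differential recursion relations}

In this section we show that $[f]\in{\cal D}P+{\cal D}Q$ for every $f\in\cal R$. All integrations by parts are performed for fixed $n$. There are no boundary terms, because of the Gaussian decay, and the resulting identities are summed over $n$ using Lemma \ref{limit}. We write
\[
\rho=a^2+b^2,\qquad R_k=[\rho^k],\qquad\eta=w^2+2s .
\]

\subsection{Elimination of the odd power sums}

Let $V_k=\sum_zz^{2k+1}\partial_z$, the sum running over $a,b,u_1,\dots,u_n$. This operator preserves $\cal R$, and $V_k\mu_j=j\mu_{j+2k}$.

\begin{lemma}\label{virasoro}
For $k\ge0$ and $f\in\cal R$,
\begin{equation}\label{Lk}
\Big[\Big(\mu_{2k+3}+w\mu_{2k+2}-s\mu_{2k+1}+\sum_{i+j=2k}\mu_i\mu_j+(2k+3)(a^{2k}+b^{2k})\Big)f+2V_kf\Big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
From $\Delta_0=\pm\prod_{\alpha<\beta}(z_\alpha-z_\beta)^{e_\alpha e_\beta}$ we get
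\[
V_k\log\Delta_0=\frac12\sum_{i+j=2k}\mu_i\mu_j-\frac{2k+1}2\Big(a^{2k}+b^{2k}+2\sum_iu_i^{2k}\Big).
\]
The divergence of $V_k$ is $(2k+1)(a^{2k}+b^{2k}+\sum_iu_i^{2k})$, and $V_k\log(ab)=a^{2k}+b^{2k}$. The even powers of the $u_i$ cancel in the sum of these three terms. Thus (\ref{Lk}) states that the integral of $2\sum_z\partial_z(z^{2k+1}\times\text{integrand of }[f])$ is zero.
\end{proof}

Grade $\cal R$ by the degree in the integration variables. Then (\ref{Lk}) expresses $[\mu_{2k+3}f]$ through brackets of lower degree, with coefficients in ${\mathbb Q}[s,w]$. By induction, every bracket reduces to brackets of polynomials in $\mu_1,a^2,b^2$, that is in $\mu_1,\mu_2,\rho$. By (\ref{rules}),
\begin{equation}\label{reduction}
[f]\in\sum_{k\ge0}{\cal D}R_k\qquad\text{for all }f\in{\cal R}.
\end{equation}

\subsection{Recursion relations for $R_k$}

\begin{lemma}\label{null}
For $k\ge0$,
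\begin{align}
(2k+1)wR_k&=\partial_w\big\{R_{k+1}-\eta R_k-16k(k-1)R_{k-2}\big\},\label{Ak}\\
4wR_{k+1}&=\partial_w\big\{-R_{k+2}+2\eta R_{k+1}+(32\partial_s-16\partial_w^2-4s^2)R_k+32k(k+2w\partial_w)R_{k-1}\big\}.\label{Bk}
\end{align}
Terms with a negative index have coefficient zero and are omitted.
\end{lemma}

\begin{proof}
\emph{An equation in $a$ and $b$.} Fix $n$ and put $\chi(a)=\prod_i\frac{a-u_i}{a+u_i}$ and
\[
Z(a,b,s)=\int\chi(a)\chi(b)\prod_{i<j}\Big(\frac{u_i-u_j}{u_i+u_j}\Big)^2\prod_i\frac{e^{u_i^3/3-su_i}}{2u_i}\,du_i .
\]
By Cauchy's determinant formula, the $n$th term of $[f(\rho)]$ is a constant times $\iint Uf\,\Psi\,da\,db$, where
\[
U=ab\,e^{w(a^2-b^2)/4},\qquad\Psi=\frac{e^{(a^3+b^3)/6-s(a+b)/2}}{a+b}\,Z .
\]
Let $\Sigma(a)=\sum_iu_i/(a^2-u_i^2)$. Apply $\sum_i\partial_{u_i}\circ\frac{u_i}{a^2-u_i^2}$ to the integrand of $Z$. The result integrates to zero, and it equals that integrand multiplied by
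\[
2\Sigma(a)^2+\Big((a^2-s)\Sigma(a)-\sum_iu_i\Big)+\Sigma'(a)+\frac{2b}{a^2-b^2}\big(\Sigma(a)-\Sigma(b)\big).
\]
The first term collects the divergence, the factors $1/u_i$ and the product over pairs. The other three come from the exponential, from $\chi(a)$ and from $\chi(b)$. Since $\chi'=2\Sigma\chi$ and $\chi''=(4\Sigma^2+2\Sigma')\chi$, we obtain
\begin{equation}\label{Zeq}
Z_{aa}+(a^2-s)Z_a+2Z_s+\frac{2b}{a^2-b^2}(Z_a-Z_b)=0 .
\end{equation}
In terms of $\Psi$ this reads
\[
\Psi_{aa}+2\Psi_s-\frac14(a^2-s)^2\Psi+\frac{2(a\Psi_a-b\Psi_b)}{a^2-b^2}=0 .
\]
The same equation holds with $a$ and $b$ exchanged. The difference and the sum of the two give
\begin{gather}
\Psi_{aa}-\Psi_{bb}=\tfrac14\mu_2(\rho-2s)\Psi,\label{diff}\\
\mu_2\Big(\Psi_{aa}+\Psi_{bb}+4\Psi_s-\tfrac18\big(\mu_2^2+(\rho-2s)^2\big)\Psi\Big)+4(a\Psi_a-b\Psi_b)=0 .\label{sum}
\end{gather}

\emph{Integration over $a$ and $b$.} For $f=f(\rho)$, direct differentiation gives
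\begin{align*}
(\partial_a^2-\partial_b^2)(Uf)&=U\big((3w+\tfrac14w^2\mu_2)f+2w\rho f'+4\mu_2f''\big),\\
(\partial_a^2+\partial_b^2)(Uf)&=U\big(\tfrac14w^2\rho f+(12+2w\mu_2)f'+4\rho f''\big),\\
(a\partial_a-b\partial_b)(Uf)&=U\big(\tfrac12w\rho f+2\mu_2f'\big).
\end{align*}
We integrate (\ref{diff}) and (\ref{sum}) against $Uf$ and use $\mu_2U=4\partial_wU$. This yields
\begin{align*}
\partial_w[(\rho-2s)f]&=(3w+w^2\partial_w)[f]+2w[\rho f']+16\partial_w[f''],\\
\tfrac12w[\rho f]&=\partial_w\Big\{\big[\tfrac14w^2\rho f-\tfrac18(\rho-2s)^2f+4f'+4\rho f''\big]+8w\partial_w[f']+(4\partial_s-2\partial_w^2)[f]\Big\}.
\end{align*}
For $f=\rho^k$ these are (\ref{Ak}) and (\ref{Bk}).
\end{proof}

\begin{proposition}\label{closure}
For every $f\in{\cal R}[s,w]$ one has $[f]\in{\cal D}P+{\cal D}Q$.
\end{proposition}

\begin{proof}
By (\ref{crude}), the expressions in braces in Lemma \ref{null} tend to $0$ as $w\to\infty$. Hence (\ref{Ak}) with $k=0$ gives
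\begin{equation}\label{R1}
R_0=P,\qquad R_1=\eta P-Q .
\end{equation}
Next compare (\ref{Bk}) with (\ref{Ak}) at index $k+1$, and integrate in $w$. We get
\[
\frac{2k+7}{2k+3}R_{k+2}=\frac{4k+10}{2k+3}\eta R_{k+1}+(32\partial_s-16\partial_w^2-4s^2)R_k+32k\Big(k+\frac{2k+2}{2k+3}+2w\partial_w\Big)R_{k-1}.
\]
So all the $R_k$ lie in ${\cal D}P+{\cal D}Q$, and (\ref{reduction}) concludes the proof.
\end{proof}

\subsection{The linear equation: proof of Theorem \ref{pde}}

From (\ref{R1}), and from (\ref{Ak}) with $k=1$,
\begin{equation}\label{dR}
\partial_wR_1=\eta P_w+3wP,\qquad\partial_wR_2=\eta\,\partial_wR_1+5wR_1 .
\end{equation}
We use the second identity to eliminate $R_2$ from (\ref{Bk}) with $k=0$. This gives
\[
5wR_1=\eta\,\partial_wR_1+32P_{sw}-16P_{www}-4s^2P_w .
\]
Substituting (\ref{R1}) and (\ref{dR}) yields (\ref{PDE}). Now multiply (\ref{PDE}) by $w$ and integrate over $w$. Since $\int P\,dw=\F'$ and $\int w^2Q\,dw=\frac13\int w^4P\,dw$, we find $32\F''+\int(\frac{16}3w^4+16sw^2)P\,dw=0$. This is (\ref{moment}). \qed

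\subsection{The corrections: proof of Theorem \ref{main}}

Set $E_k=[\Omega_{2k}]$. By Proposition \ref{closure}, $E_k\in{\cal D}P+{\cal D}Q$. By Lemma \ref{limit}, $P$ and the $E_k$ are bounded and integrable against any polynomial weight, and their weighted integrals outside $B_N$ are negligible. The weighted integral of $p_N$ outside $B_N$ is negligible by Lemma \ref{outside}.

Inside $B_N$ we apply Proposition \ref{box} at an order $K'$ so large that $N^{C_0}\ep^{K'}=O(\ep^{2K+3})$. The area of $B_N$ and the weight contribute only powers of $\log N$. The terms $\ep^{2k}E_k$ with $k>K$ are $O(\ep^{2K+2})$, both uniformly and in weighted $L^1$. This proves (\ref{expansion}) and the locally uniform statement.

It remains to compute $E_1$. By (\ref{Omega}), $\log\Omega=\ep\omega_1+\ep^2\omega_2+\cdots$ with
\[
\omega_1=\frac32w+\frac18\mu_2(\eta-\rho),\qquad\omega_2=\frac32s+\frac38w^2-\frac{s^2}8\mu_1+\frac{w^3+4sw}{16}\mu_2-\frac{\mu_1^2}8+\frac{\mu_5}{10},
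\]
and $E_1=[\omega_2]+\frac12[\omega_1^2]$. Using (\ref{rules}), (\ref{R1}) and (\ref{dR}), we obtain
\begin{align*}
[\omega_1^2]&=\tfrac94w^2P+\tfrac32w(\eta P_w-\partial_wR_1)+\tfrac14\big(\eta^2P_{ww}-2\eta\,\partial_w^2R_1+\partial_w^2R_2\big)\\
&=\tfrac12w\eta P_w+(\tfrac12\eta+3w^2)P-\tfrac54Q .
\end{align*}
Lemma \ref{virasoro} with $f=1$ and $k=0,1$ gives $[\mu_3]=-4wP_w-2sP_s-6P$ and
\begin{align*}
[\mu_5]&=-4w\,\partial_wR_1+s[\mu_3]-4P_{ss}-5R_1\\
&=-4P_{ss}-2s^2P_s-4(w^3+3sw)P_w-(17w^2+16s)P+5Q .
\end{align*}
Collecting the terms,
\[
E_1=-\frac9{10}P_{ss}+\frac{s^2}{20}P_s+\frac{w^3+3sw}{10}P_w+\Big(\frac{17}{40}w^2+\frac25s\Big)P-\frac18Q ,
\]
which is (\ref{E1}). \qed

\subsection{Rate of convergence: proof of Corollary \ref{cor}}

Integrating the expansion gives, uniformly in $s$,
\begin{equation}\label{marginal}
\Pr(S_N\le s)=\F(s)+\ep^2e_1(s)+O(\ep^4),\qquad e_1=\frac{s^2}{20}\F'-\frac9{10}\F'' .
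\end{equation}
The function $e_1$ is not of the form $(\alpha+\beta s)\F'$. Otherwise $\F'$ would be a multiple of $\exp(s^3/54+O(s^2))$, which is not integrable. In particular $E_1\ne0$, and (i) follows from (\ref{expansion}).

Suppose that (ii) fails along a subsequence, and write the event in (ii) as $S_N\le s+\alpha_N'+\beta_N's$. Taking $s=0$ and $s=1$, and using (\ref{marginal}) and $\F'>0$, we see that $\alpha_N'$ and $\beta_N'$ are $O(\ep^2)$. Pass to a further subsequence along which $\alpha'_N/\ep^2$ and $\beta'_N/\ep^2$ converge. The terms of order $\ep^2$ then show that $e_1$ has the excluded form.

The variables of (\ref{schehr}) are $(1+O(\ep^3))S_N+\ep+O(\ep^4)$ and $(1+O(\ep^3))W_N$. Their jpdf is thus $P-\ep P_s+O(\ep^2)$, locally uniformly and in $L^1$. This proves (iii).

Finally, (\ref{moment}) gives $\E[W^4+3SW^2]=0$. So (\ref{E1}) yields $\iint w^2E_1=\frac14\iint w^2Q=\frac1{12}\E[W^4]$. Since ${\rm Var}\,\tau_M=\ep^2\E[W_N^2]/16$, this proves (iv). \qed

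\section{Asymptotic analysis for $s\to-\infty$}

To use (\ref{PDE}) in this limit, we need to know that the conditional law of $W$ varies slowly with $s$. This follows from a monotonicity property of $g(s,w)=P(s,w)/\F(s)$. Its proof uses a factorization of the increments in $N$, which corresponds to the sum over orthogonal polynomials in \cite[Sect.~2]{Sch}.

\begin{lemma}\label{monotone}
For each $w$, the function $g(s,w)$ is non-increasing in $s$.
\end{lemma}

\begin{proof}
By Lemma \ref{finite}, $P_N/F_N=\sqrt{2\pi}\,v(\tau)^TH^{-1}v(1-\tau)$, and the entries of $H$ and $v$ do not depend on $N$. Let $D_N(\tau)$ be the determinant of $H$ with its last column replaced by $v(\tau)$. The Schur complement formula gives
\[
\frac{P_N(m,\tau)}{F_N(m)}-\frac{P_{N-1}(m,\tau)}{F_{N-1}(m)}=\sqrt{2\pi}\,\frac{D_N(\tau)D_N(1-\tau)}{F_N(m)F_{N-1}(m)} .
\]
As in Lemma \ref{finite}, $D_N(\tau)$ is a limit of positive multiples of the determinants
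\[
\det\big[G_1(x_i,y_1),\dots,G_1(x_i,y_{N-1}),f_\tau(x_i)\big]_{i=1}^N
\]
with increasing $x_i$ and $y_j$. By the Cauchy-Binet formula, such a determinant equals
\[
\int_{0<z_1<\dots<z_{N-1}<m}\det\big[G_\tau(x_i,z_1),\dots,G_\tau(x_i,z_{N-1}),f_\tau(x_i)\big]\,\det\big[G_{1-\tau}(z_i,y_j)\big]\,dz .
\]
Since $f_\tau(x)=\lim_{z\uparrow m}G_\tau(x,z)/(2(m-z))$, both factors are non-negative by \cite{KM}. Hence $P_N/F_N$ is non-decreasing in $N$ at fixed $(m,\tau)$.

Now let $s'<s$ and $N'=N+\lfloor(s-s')/4\ep\rfloor$. The point $(m,\tau)$ with coordinates $(s,w)$ for $N$ walkers has coordinates tending to $(s',w)$ for $N'$ walkers, and the ratio of the two Jacobians tends to $1$. Theorem \ref{main} then gives $g(s,w)\le g(s',w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $q$ be the Hastings-McLeod solution of $q''=sq+2q^3$, for which $q(s)\sim\sqrt{|s|/2}$ as $s\to-\infty$ \cite{HM}. By the Painlev\'e formula for $\F$ \cite{TW96},
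\[
r(s):=\int g(s,w)\,dw=\frac{\F'(s)}{\F(s)}=\frac12q(s)+\frac12\int_s^\infty q^2\sim\frac{s^2}8 .
\]
The differential equation gives $q'=O(|s|^{5/2})$. So $\F''/\F=r^2+r'>0$ for large negative $s$. Then (\ref{moment}) and the Cauchy-Schwarz inequality give $\E[W^4\,|\,S=s]\le9s^2$.

Let $s_0\to-\infty$ and $\lambda=\sqrt{2|s_0|}$. For $s\in[s_0,s_0+1]$, let $\sigma_s$ be the law of $W/\lambda$ given $S=s$. These laws have bounded fourth moments. By Lemma \ref{monotone},
\[
\int|g(s_0,w)-g(s,w)|\,dw=r(s_0)-r(s)=o(r(s_0)),
\]
so $\sigma_s-\sigma_{s_0}\to0$ in total variation, uniformly in $s$. It suffices to identify any subsequential limit $\sigma$ of $\sigma_{s_0}$. It is a symmetric probability measure. Put $\Theta(x)=\int_{(x,\infty)}y\,\sigma(dy)$, which is a bounded function.

Dividing (\ref{PDE}) by $\F$ gives
\[
32g_{sw}-16g_{www}+(w^4+4sw^2+32r)g_w-2w(w^2+2s)g+5w\int_w^\infty w'g\,dw'=0 .
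\]
Multiply by $\phi(w/\lambda)/(\lambda^3r(s_0))$, with $\phi\in C_c^\infty({\mathbb R})$, and integrate over $w$ and over $s\in[s_0,s_0+1]$. After integration by parts, the first two terms are $O(\lambda^{-4})$. In the other terms $2s\sim-\lambda^2$ and $32r\sim\lambda^4$. The last term is the integral against $\sigma_s$ of a continuous function of at most linear growth, so it converges by the moment bound. In the limit we obtain, in the sense of distributions,
\[
(x^2-1)^2\sigma'-2x(x^2-1)\sigma+5x\Theta=0,\qquad\Theta'=-x\sigma .
\]
Thus $\sigma$ has a smooth density away from $\pm1$. On $(0,1)$ and on $(1,\infty)$, in the variable $z=x^2-1$, this system becomes $4z^2\Theta_{zz}-4z\Theta_z-5\Theta=0$. Its solutions are spanned by $|z|^{5/2}$ and $|z|^{-1/2}$.

Since $\Theta$ is bounded, it vanishes on $(1,\infty)$ and is a multiple of $(1-x^2)^{5/2}$ on $(0,1)$. In particular $\Theta$ has no jump at $1$, so $\sigma$ has no atom at $\pm1$. Hence $\sigma$ has a density proportional to $(1-x^2)_+^{3/2}$, and normalization fixes the constant $8/(3\pi)$.
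\end{proof}

\section{Conclusion}

The limit (\ref{schehr}) is the first term of a complete expansion in powers of $(4N+1)^{-2/3}$, and no function other than $P$, $Q$ and their derivatives is needed at any order. The same recursion relations give the linear system (\ref{PDE}), from which we obtained the law of the position of the maximum when the maximum is very negative.

Two questions are left open. The error terms of Theorem \ref{main} are additive, so they do not describe the large deviations of $(M,\tau_M)$. We have also not determined which boundary conditions single out $P$ among the solutions of (\ref{PDE}).

\appendix

\section{Higher images and localization}

\begin{lemma}\label{higher}
Uniformly on $B_N$, $p_N-\tilde p_N=O(e^{-N/2})$.
\end{lemma}

\begin{proof}
On $B_N$ we have $m^2=2N(1+o(1))$ and $\tau=\frac12+o(1)$. Apply Cauchy's estimates to (\ref{images}) on circles of radius $\sqrt{2N}/4$, and use $\sqrt{i!}\le(2N)^{i/2}$. This gives, uniformly in $j$,
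\[
|A^{(j)}_{il}|\le256^Ne^{N(-4j^2+2j+1/8+o(1)j^2)},\qquad|v^{(j)}_i|\le16^Ne^{N(-2j^2+j+1/16+o(1)j^2)} .
\]
For large $N$ it follows that
\[
\|H-(I-A^{(1)})\|\le e^{-6N},\qquad\|v^{(1)}\|\le e^{2N},\qquad\|v-v^{(1)}\|\le e^{-12N}.
\]
The generating function of the orthonormal Hermite functions $\varphi_i$ shows that
\[
A^{(1)}_{il}=2\int_{\mathbb R}\varphi_i(z)\varphi_l(2\sqrt2\,m-z)\,dz,
\]
as in \cite{NR}. So $\|A^{(1)}\|\le2$, and both $H$ and $I-A^{(1)}$ have norm at most $4$. On matrices of norm at most $4$, the adjugate has norm at most $4^N$ and Lipschitz constant at most $N^24^N$. By (\ref{PN}), the error is $O(N^24^Ne^{4N}e^{-6N})=O(e^{-N/2})$.
\end{proof}

\begin{lemma}\label{outside}
For every $\gamma$, the integral of $(1+|s|+|w|)^\gamma p_N$ outside $B_N$ is negligible.
\end{lemma}

\begin{proof}
We use two known facts. First, the $\pm x_i(\tau)$ are the eigenvalues of a $2N\times2N$ Hermitian matrix Brownian bridge of symmetry class C \cite{KIK}. The real and imaginary parts of its entries are Brownian bridges of bounded variance. Hence each moment of $M$ is bounded by a power of $N$. Also, outside an event of negligible probability, $x_N$ varies by at most $N^{-2}$ on every time interval of length $N^{-10}$.

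Second, at a fixed time the variables $\lambda_i=x_i(\tau)^2/(2\tau(1-\tau))$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{1/2}e^{-\lambda_i}$ \cite{TW07,KIK}. This is the Laguerre ensemble with $\beta=2$ and parameters $N$ and $N+\frac12$. Its upper edge is $(\sqrt N+\sqrt{N+1/2})^2=\ep^{-3}+O(1/N)$. The inequalities of Ledoux and Rider \cite[Theorem 2]{LR} give, for $1\le t\le\ep^{-2}/2$,
\[
\Pr\big(\ep^3\lambda_N\ge1+\ep^2t\big)\le Ce^{-ct^{3/2}},\qquad\Pr\big(\ep^3\lambda_N\le1-\ep^2t\big)\le Ce^{-ct^3}.
\]
The second bound, at $\tau=\frac12$ and $t=L/2$, shows that $\Pr(S_N<-L)$ is negligible.

We apply the first bound with $t=L^2/8$ at all points $\tau=\frac12+\ep w/4$ of a grid of mesh $N^{-10}$. Outside an event of negligible probability, at all these points
\[
x_N(\tau)\le\sqrt{\nu\Big(1-\frac{\ep^2w^2}4\Big)\Big(1+\frac{\ep^2L^2}8\Big)}\le\sqrt\nu\,\Big(1+\frac{\ep^2}2\Big(\frac{L^2}8-\frac{w^2}4\Big)\Big).
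\]
With the bound on the variation of $x_N$, we get $-L\le S_N\le L^2/8-W_N^2/4+1$ outside an event of negligible probability. For large $N$ these inequalities imply $(S_N,W_N)\in B_N$. The weight is handled by the Cauchy-Schwarz inequality and the polynomial bound on the moments.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Joh} K. Johansson, {\it Discrete polynuclear growth and determinantal processes}, Commun. Math. Phys. {\bf 242}, 277 (2003).

\bibitem{CH} I. Corwin, A. Hammond, {\it Brownian Gibbs property for Airy line ensembles}, Invent. Math. {\bf 195}, 441 (2014).

\bibitem{RS} J. Rambeau, G. Schehr, {\it Distribution of the time at which $N$ vicious walkers reach their maximal height}, Phys. Rev. E {\bf 83}, 061146 (2011).

\bibitem{Sch} G. Schehr, {\it Extremes of $N$ vicious walkers for large $N$: application to the directed polymer and KPZ interfaces}, J. Stat. Phys. {\bf 149}, 385 (2012); arXiv:1203.1658.

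\bibitem{BLS} J. Baik, K. Liechty, G. Schehr, {\it On the joint distribution of the maximum and its position of the Airy$_2$ process minus a parabola}, J. Math. Phys. {\bf 53}, 083303 (2012).

\bibitem{MQR} G. Moreno Flores, J. Quastel, D. Remenik, {\it Endpoint distribution of directed polymers in $1+1$ dimensions}, Commun. Math. Phys. {\bf 317}, 363 (2013).

\bibitem{BL} T. Bothner, K. Liechty, {\it Tail decay for the distribution of the endpoint of a directed polymer}, Nonlinearity {\bf 26}, 1449 (2013).

\bibitem{FMS} P. J. Forrester, S. N. Majumdar, G. Schehr, {\it Non-intersecting Brownian walkers and Yang-Mills theory on the sphere}, Nucl. Phys. B {\bf 844}, 500 (2011).

\bibitem{Lie} K. Liechty, {\it Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials}, J. Stat. Phys. {\bf 147}, 582 (2012).

\bibitem{NR} G. B. Nguyen, D. Remenik, {\it Extreme statistics of non-intersecting Brownian paths}, Electron. J. Probab. {\bf 22} (2017); arXiv:1611.10294.

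\bibitem{BGS} R. Basu, S. Ganguly, A. Sly, {\it Delocalization of polymers in lower tail large deviation}, arXiv:1710.11623.

\bibitem{EK} N. El Karoui, {\it A rate of convergence result for the largest eigenvalue of complex white Wishart matrices}, Ann. Probab. {\bf 34}, 2077 (2006).

\bibitem{FF} P. L. Ferrari, R. Frings, {\it Finite time corrections in KPZ growth models}, J. Stat. Phys. {\bf 144}, 1123 (2011).

\bibitem{Bor} F. Bornemann, {\it Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge}, arXiv:2403.07628.

\bibitem{ASM} M. Adler, T. Shiota, P. van Moerbeke, {\it Random matrices, vertex operators and the Virasoro algebra}, Phys. Lett. A {\bf 208}, 67 (1995).

\bibitem{BH} P. Bourgade, J. Huang, {\it Loop equations characterize random matrix statistics}, arXiv:2607.07617.

\bibitem{LNR} K. Liechty, G. B. Nguyen, D. Remenik, {\it Airy process with wanderers, KPZ fluctuations, and a deformation of the Tracy-Widom GOE distribution}, arXiv:2009.07781.

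\bibitem{BV} A. Bloemendal, B. Vir\'ag, {\it Limits of spiked random matrices I}, Probab. Theory Relat. Fields {\bf 156}, 795 (2013); {\it II}, Ann. Probab. {\bf 44}, 2726 (2016).

\bibitem{KM} S. Karlin, J. McGregor, {\it Coincidence probabilities}, Pacific J. Math. {\bf 9}, 1141 (1959).

\bibitem{CFS} E. Cs\'aki, A. F\"oldes, P. Salminen, {\it On the joint distribution of the maximum and its location for a linear diffusion}, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 23}, 179 (1987).

\bibitem{TW07} C. A. Tracy, H. Widom, {\it Nonintersecting Brownian excursions}, Ann. Appl. Probab. {\bf 17}, 953 (2007).

\bibitem{KIK} N. Kobayashi, M. Izumi, M. Katori, {\it Maximum distributions of bridges of noncolliding Brownian paths}, Phys. Rev. E {\bf 78}, 051102 (2008).

\bibitem{HM} S. P. Hastings, J. B. McLeod, {\it A boundary value problem associated with the second Painlev\'e transcendent and the Korteweg-de Vries equation}, Arch. Rational Mech. Anal. {\bf 73}, 31 (1980).

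\bibitem{TW96} C. A. Tracy, H. Widom, {\it On orthogonal and symplectic matrix ensembles}, Commun. Math. Phys. {\bf 177}, 727 (1996).

\bibitem{LR} M. Ledoux, B. Rider, {\it Small deviations for beta ensembles}, Electron. J. Probab. {\bf 15}, 1319 (2010).

\end{thebibliography}
\end{document}
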